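# Minimum Mean Age of Information in Multi-Hop Partial Offloading Networks with Computation-Intensive Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial offloading splits each task among several processors, and the result is usable only when the slowest part is finished. This paper studies the smallest mean age of information (MAoI) attainable on an arbitrary network by choosing the routes, computing offloading ratios, resource shares and task generation rates. The model has Poisson tasks, exponential first-come-first-served service, static resource shares and store-and-forward links. We define a convex flow problem whose value $R$ is an electrical resistance with a correction for straggling processors, and prove that no scheme has MAoI below $R$. For a fixed number of users, the minimum MAoI is $(1+o(1))R$, uniformly over all topologies, when every link can carry a whole task in mean time $o(R)$ and every single processor needs mean time much larger than $R$. The main tool is a path decomposition of flows that is sparse at all scales simultaneously. For one user in an infinite network with bounded link times and a server at every node, the MAoI stays bounded as the servers become arbitrarily slow exactly when the network is transient. For cellular networks with a fixed number of users and a fixed computing load per server, it grows logarithmically with the number of cells. The coefficient is exact for square and hexagonal grids and is bounded on both sides for Poisson networks.

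## I. Introduction

Many monitoring applications must process their samples before acting on them. Their timeliness is measured by the age of information (AoI), the time since the newest usable sample was generated [1]. In mobile edge computing (MEC), a user equipment (UE) can shorten this time by sending part of its data to servers at base stations (BSs). A large network offers many servers, but using more of them has two costs. The data must cross more links, and the UE must wait for the slowest of more random completion times. The basic design question is how fresh the results can be once these costs are balanced.

Kuang et al. [2] compared the mean AoI (MAoI) of local, remote and partial computing with one edge server. Dong et al. [3] considered data-partitioned tasks, whose parts run in parallel, in a large-scale network. They posed the joint optimisation of the computing offloading ratio (COR) and the task generation rate (TGR), and solved it numerically. Their UEs each use one local processor and one edge server, so the surrounding network acts only as a source of interference. Buyukates and Ulukus [4] studied the age of coded computation on identical parallel workers. Network analyses such as [5] and [6] concern undivided updates, for which one delivered copy suffices.

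Two other lines of work are closely related. Fork-join theory bounds the delay of a given task graph, including parallel servers [7], acyclic networks [8] and multi-stage systems [9]. It does not choose the graph or the division of the data. Divisible load theory does choose the division, with limits for infinite chains and trees [10] and strategies for arbitrary networks [11], but these works use deterministic times. For deterministic linear delays, an electrical flow minimises the largest path delay; see [12], and [13] for the electrical background.

Three questions therefore remain.

1. What is the minimum MAoI when a task may be split over a whole network with random service times?
2. Which routes, CORs and TGRs attain it?
3. Can a large network compensate for slow servers?

The contributions of this paper, all within the model of Section II, are as follows.

1. We bound the MAoI of every scheme below by the value $R$ of a convex program, and construct a scheme with an explicit additive gap (Theorem 1). Let $K$ be the largest link time and $H$ the smallest processor time for a whole task. For a fixed number of UEs, the minimum MAoI is asymptotic to $R$ when $K\ll R\ll H$. Without these two conditions it is $O(R\ln(2+K/R))$. Neither estimate depends on the size, degree or depth of the network.
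2. We show that every acyclic flow has a path decomposition with $O(k^2)$ distinct intersections with the first $k$ arcs, for all $k$ at once and any prescribed order (Lemma 3). This is what removes the network size from the estimates.
3. We derive a transience criterion for one UE in an infinite network (Theorem 2), and a logarithmic law for a fixed number of UEs in a growing cellular network (Theorem 3).

The electrical variational method [13], [14], chaining over doubly exponential scales [15] and Kingman's inequality [16] are borrowed tools. Non-crossing path decompositions are known for planar graphs (see, e.g., [17]), whereas Lemma 3 needs no planarity.

Section II gives the model. Section III contains the general results, Section IV applies them to large-scale networks, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Model

The network is a finite directed graph, possibly with parallel links. There are $U$ UEs, located at nodes $o_1,\dots,o_U$. A link $e$ has a *time* $r_e>0$, the mean time it takes to carry a whole task using all its bandwidth. For a wireless link, $r_e$ may include a fixed successful transmission probability, as in [3].

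A node $v$ may have a processor, whose time $r_v>0$ is the mean time to process a whole task. We add a ground node $\partial$ and regard this processor as an arc from $v$ to $\partial$, also denoted by $v$. The sets of links and processors are $\mathcal L$ and $\mathcal P$. Throughout, $K>0$ is an upper bound on the link times and $H>0$ is a lower bound on the processor times.

A *route* of UE $u$ is a simple directed path from $o_u$ to $\partial$. It consists of zero or more links followed by one processor. Every UE is assumed to have a route.

### B. Computing Offloading Model

A *scheme* specifies three things.

1. For each UE $u$, it gives a TGR $\xi_u$. The UE generates tasks as a Poisson process of this rate.
2. For each UE $u$, it gives a finite set $\Pi_u$ of routes with CORs $\beta_p>0$ summing to one. A fraction $\beta_p$ of every task follows route $p$.
3. For each arc $e$, it gives shares $\alpha_{p,e}>0$ to the routes of all UEs that use $e$, with $\sum_p\alpha_{p,e}\le1$. These represent sub-channels and virtual machines.

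Each pair $(p,e)$ is a first-come-first-served (FCFS) queue with an infinite buffer. A part enters its next queue only after finishing the previous one. The service time of task $i$ of UE $u$ in queue $(p,e)$ is

$$
s_{p,e}\,\sigma_{u,i,e},\qquad s_{p,e}=\frac{r_e\beta_p}{\alpha_{p,e}}. \tag{1}
$$

The factors $\sigma_{u,i,e}$ are independent unit exponentials, independent of the generation times. Thus a resource has one random factor per task, shared by the parts of that task which use it. A task is complete when all its parts have been processed. As in [3], returning the results takes no time.

One local processor, one uplink and one edge server give the three-queue topology of [3].

### C. Investigated Performance Metrics

The AoI $\Delta_u(t)$ is the time elapsed since the newest completed task of UE $u$ was generated. Its stationary mean is the MAoI $\bar\Delta_u$, taken to be infinite if a queue of that UE is unstable. We study

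$$
\Delta^*=\inf_{\text{schemes}}\frac1U\sum_{u=1}^U\bar\Delta_u .
$$

The tasks of one UE complete in order. Hence $\Delta_u(0)>t$ exactly when the first task generated after time $-t$ is not complete at time $0$. By stationarity,

$$
\bar\Delta_u=\mathbb E D_u, \tag{2}
$$

where $D_u$ is the completion time of the first task generated after time $0$.

Below, $C$ denotes an absolute constant that may change from line to line, and $C_U$ denotes a constant depending only on $U$.

## III. Performance Analysis

We first give the lower bound, then construct the routes, and finally bound the MAoI of the resulting scheme.

### A. Resistance Lower Bound

Define

$$
h(x)=\sum_{k\ge1}\frac1{k(1+kx)}\quad(0<x\le1),\qquad h(x)=1\quad(x\ge1),
$$

and let $g(x)=x^2h(x)$, with $g(0)=0$. For an integer $m$, the value $h(1/m)=1+\frac12+\dots+\frac1m$ is the expected maximum of $m$ independent unit exponentials. Appendix A checks that $h$ is nonincreasing, $xh(x)$ is nondecreasing, $g$ is convex, and

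$$
\max\{1,\ \ln(1/x)+\tfrac12\}\le h(x)\le1+\ln^+(1/x). \tag{3}
$$

A *flow* is a nonnegative vector on the arcs that carries one unit from each UE to $\partial$. Its energy, and the *resistance* of the network, are

$$
\mathcal E(x)=\sum_{e\in\mathcal L}r_ex_e^2+\sum_{v\in\mathcal P}r_v\,g(x_v),
\qquad R=\frac1U\min_x\mathcal E(x). \tag{4}
$$

With one UE, symmetric links and $h$ replaced by $1$, this is Thomson's formula for the effective resistance between the UE and ground. The factor $h$ accounts for straggling processors.

**Lemma 1.** *In every network, $\Delta^*\ge R$.*

*Proof.* See Appendix A. ∎

### B. Route Selection

In the rest of this section, $x$ minimises (4) and $s_e=r_ex_e$. Arcs with $x_e=0$ are deleted.

**Lemma 2.** *The remaining graph is acyclic. There are numbers $V_u>0$ with $\sum_uV_u\le UR$, and numbers $w_v\in[h(x_v)-\frac12,\,h(x_v)]$, such that every route $p$ of UE $u$ ending in processor $v$ satisfies*

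$$
\sum_{e\in p\cap\mathcal L}s_e+s_vw_v=V_u. \tag{5}
$$

*Proof.* See Appendix A. ∎

The flow does not determine the routes, and the choice matters. Consider $d$ stages in series, each with $m$ parallel links of time $K$ carrying equal flows. The link energy is $dK/m$. If all $m^d$ routes are used, one of them meets the slowest link of every stage, and its mean delay is larger by the factor $h(1/m)$.

An ordinary sparse decomposition avoids this example. However, a union bound over its routes still loses a term logarithmic in the network size. That term is as large as $R$ itself in Theorem 3 and is unbounded in Theorem 2. We need few distinct routes through the arcs with the largest delays, however many other arcs there are.

**Lemma 3.** *Let $y$ be a unit flow from a node $o$ to $\partial$ in a finite acyclic graph, and let $e_1,\dots,e_m$ be any enumeration of the arcs. There is a random route $\pi$ with $\mathrm P(e\in\pi)=y_e$ for all $e$ such that, for every $k\le m$, the set $\pi\cap\{e_1,\dots,e_k\}$ takes at most $\binom{k+2}{2}$ values.*

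*Proof.* See Appendix B. ∎

The scheme is now built as follows.

1. Order the links so that their values $s_e$ are $s_{(1)}\ge s_{(2)}\ge\cdots$, and place the processors last.
2. Write $x=\sum_ux^u$, where $x^u$ is a unit flow from $o_u$.
3. Apply Lemma 3 to each $x^u$, and take the route probabilities as the CORs.
4. Set $\alpha_{p,e}=\beta_p/x_e$, so that $s_{p,e}=s_e$.

Its performance is governed by two quantities:

$$
S=\sum_k\frac{s_{(k)}}k,\qquad
P=\max_{v\in\mathcal P}\ s_v\ln\!\big(U(2+h(x_v))\big). \tag{6}
$$

**Lemma 4.** *Let the $\sigma_e$ be independent unit exponentials. Let $Z_u$ be the maximum of $\sum_{e\in I}s_e(\sigma_e-1)$ over all runs $I$ of consecutive links in the chosen routes of UE $u$, including the empty run. Then*

$$
\|Z_u\|_2\le C\big(\sqrt{V_uS}+S\big).
$$

*Proof.* See Appendix C. ∎

### C. Age of Information Analysis

**Theorem 1.** *For every network of Section II and every number of UEs,*

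$$
R\le\Delta^*\le R+C\big(\sqrt{RS}+S+P\big). \tag{7}
$$

*The scheme above achieves the upper bound with TGRs $\xi_u=1/(4\tau_u)$, where $\tau_u=C_0(\sqrt{V_uS}+S+P)$ and $C_0$ is a sufficiently large absolute constant.*

*Proof.* See Appendix D. ∎

The gap in (7) can be bounded without reference to the topology.

**Corollary 1.** *Let $\Lambda=\max\{1,\ln(H/(2UR))\}$. Then*

$$
S\le U\min\{K,R\}\Big(4+\Big|\ln\frac KR\Big|\Big),\qquad
P\le 2UR\,\frac{\ln(U(2+\Lambda))}{\Lambda}. \tag{8}
$$

*Consequently:*

*(a) Every network satisfies $R\le\Delta^*\le C_U\,R\ln(2+K/R)$.*

*(b) Along any sequence of networks with $U$ fixed, $K/R\to0$ and $H/R\to\infty$,*

$$
\Delta^*=(1+o(1))\,R .
$$

*Proof.* Acyclicity gives $x_e\le U$, so every link has $s_e\le UK$. Equation (5) gives $s_e\le UR$. Also $\sum_{e\in\mathcal L}s_e^2\le K\,\mathcal E(x)=KUR$. Therefore

$$
s_{(k)}\le U\min\{K,\ R,\ \sqrt{KR/k}\}.
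$$

Splitting the sum in (6) at $k=\max\{K/R,R/K\}$ proves the bound on $S$.

For a processor, (5) and $w_v\ge h(x_v)/2$ give $s_v\le2UR/h(x_v)$. Thus $x_v\le2UR/H$, and (3) gives $h(x_v)\ge\Lambda$. The function $\ln(U(2+t))/t$ decreases in $t$, which proves the bound on $P$. Parts (a) and (b) follow from (7). ∎

In the regime of (b), the randomness of the processors costs exactly the factor $h$ in (4) to first order. Queueing and the randomness of the links have no first-order cost.

*Remark.* For the three-queue topology there is only one link, so $S\le R$ and Theorem 1 determines $\Delta^*$ within an absolute factor. The calculation in [3] both shortens the service and thins the arrivals of each branch, whereas here every task visits both branches. Let $\Delta^{\rm l}$ and $\Delta^{\rm r}$ be the local-only and remote-only MAoIs at their best TGRs. Rescaling time in each branch shows that COR $\beta$ gives MAoI at least $\max\{(1-\beta)\Delta^{\rm l},\beta\Delta^{\rm r}\}$. Hence $\Delta^*/\Delta^{\rm l}+\Delta^*/\Delta^{\rm r}\ge1$. The reductions of 51% and 61% reported in [3] therefore cannot both occur when every task is split.

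## IV. Large-Scale Results and Analysis

### A. Sharpness

Neither limit condition in Corollary 1(b) can be dropped. A single local processor has $R=H$, while $\Delta^*\approx3.48H$ by the M/M/1 formula of [1].

For the condition on $K$, take one UE with no processor, joined to $m$ servers by separate links of time $K$. Let each server have time $H=K/h(1/m)$. Symmetry and convexity give $R=2K/m$, so $H/R\to\infty$. Every route contains exactly one link, so the race in the proof of Lemma 1 may be held among the links instead of the processors. This gives $\Delta^*\ge Kh(1/m)/m$, and hence

$$
\Delta^*/R\ge\tfrac12\ln(2K/R).
$$

The logarithm in Corollary 1(a) is thus also necessary.

### B. Infinite Networks

In an infinite network, $\Delta^*$ and $R$ are defined as infima over finite subnetworks.

**Theorem 2.** *Consider one UE at a node $o$ of an infinite, connected, locally finite graph. Each edge $e$ is a link of time $r_e\le K$ in each direction, and every node has a processor of time $H$. Let $R_\infty\in(0,\infty]$ be the effective resistance from $o$ to infinity for the resistances $r_e$. Then*

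$$
\lim_{H\to\infty}\Delta^*\ge R_\infty .
$$

*If $R_\infty<\infty$, then for every $H$,*

$$
\Delta^*\le C R_\infty\ln(2+K/R_\infty).
$$

*Hence the minimum MAoI is bounded in $H$ if and only if the random walk with conductances $1/r_e$ is transient.*

*Proof.* See Appendix E. ∎

By Pólya's theorem, a three-dimensional grid of equal links can compensate for arbitrarily slow servers, while a line or a planar grid cannot. In the transient case the UE waits for an unbounded number of random parts, yet the MAoI remains bounded.

### C. Cellular Networks

Let the BSs have unit density and form a uniformly shifted square grid, a uniformly shifted grid with hexagonal cells, or a Poisson point process (PPP). Retain the BSs whose Voronoi cells meet the disc $Q$ of area $n$ centred at the origin. Neighbouring BSs are joined by a link of time $K$ in each direction.

Fix distinct interior points $z_1,\dots,z_c$ of the centred disc of unit area. Place a cluster of $N$ UEs at each point $\sqrt n\,z_j$, so that $U=cN$. Each UE has an uplink of time $K$ to the BS of its cell. Every edge server has time

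$$
H=\theta n/U,
$$

and the local processors have time at least $H$. Thus $\theta$ is the mean computing time under an equal division of all tasks among $n$ servers.

Two constants describe the layout. Let $2a$ be the mean sum, per unit area, of the squared distances between neighbouring BSs, with each pair counted once. Let $2b$ be the corresponding sum of the squared lengths of the cell edges. Both are finite and positive in all three layouts.

**Theorem 3.** *With $K,\theta,N,c$ fixed and expectation taken over the BS locations,*

$$
\theta+\frac{NK}{4\pi a}\le\liminf_{n\to\infty}\frac{\mathbb E\Delta^*}{\ln n}
\le\limsup_{n\to\infty}\frac{\mathbb E\Delta^*}{\ln n}\le\theta+\frac{NKb}{4\pi}.
$$

*Moreover, $\mathbb E\Delta^*\sim\mathbb ER$. The bounds coincide for square cells, where $a=b=1$, and for hexagonal cells, where $a=1/b=\sqrt3$. In the hexagonal case,*

$$
\mathbb E\Delta^*\sim\Big(\theta+\frac{NK}{4\sqrt3\,\pi}\Big)\ln n .
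$$

*Proof.* See Appendix F. ∎

The first term is the cost of waiting for the slowest server. The second is the cost of spreading the data across the plane, and it is proportional to the cluster size. Faster servers reduce only the first term.

## V. Conclusion

For a fixed number of UEs and $K\ll R\ll H$, the joint optimisation of routes, CORs, resource shares and TGRs reduces to first order to the convex program (4), on every topology. The general bounds also yield a transience criterion and a logarithmic law for cellular networks.

The results concern static shares, store-and-forward FCFS service, and link times that do not depend on queue activity. They do not cover preemption, coding or cut-through transmission. The exact link coefficient for the PPP and a limit theorem uniform in the number of UEs are left open.

## Appendix A: Proofs of Lemmas 1 and 2

*Properties of $h$.* Let $h_0(x)$ denote the series defining $h$, taken for all $x>0$. It is decreasing and $h_0(1)=1$, so $h=\max\{h_0,1\}$. Each function $x/(1+kx)$ is increasing and each $x^2/(1+kx)$ is convex. Hence $xh(x)$ is nondecreasing and $g$ is convex. Moreover,

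$$
0\le-xh_0'(x)=\sum_{k\ge1}\frac{x}{(1+kx)^2}\le1, \tag{9}
$$

which gives the upper bound in (3). For the lower bound, $h_0(x)=\psi(1+1/x)+\gamma\ge\ln(1/x)+\gamma$, where $\psi$ is the digamma function and $\gamma>1/2$ is Euler's constant.

*Proof of Lemma 1.* Fix a scheme and let $x_e=\sum_{p\ni e}\beta_p$, summed over all UEs. This is a flow. Fix a UE $u$, and let $y_v\le x_v$ be the fraction of its task processed at $v$. By (2),

$$
\bar\Delta_u\ge\mathbb E\max_{p\in\Pi_u}\sum_{e\in p}s_{p,e}\sigma_e ,
$$

where the $\sigma_e$ are independent unit exponentials. We bound the maximum below by the delay of one randomly chosen route.

The variables $E_v=-\ln(1-e^{-\sigma_v})$ are independent unit exponentials. Hold a race among the processors with $y_v>0$, won by the one that minimises $E_v/y_v$. Processor $v$ wins with probability $y_v$. The minimum $E$ is a unit exponential independent of the winner. Therefore

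$$
\mathbb E[\sigma_v\mid v\text{ wins}]
=\mathbb E\big[-\ln(1-e^{-y_vE})\big]
=\sum_{k\ge1}\frac{\mathbb Ee^{-ky_vE}}k=h(y_v)\ge h(x_v).
$$

Given the winner $v$, choose a route $p\in\Pi_u$ ending in $v$ with probability $\beta_p/y_v$. Route $p$ is then chosen with probability $\beta_p$, independently of the link factors. Writing $v(p)$ for its processor, we obtain

$$
\bar\Delta_u\ge\sum_{p\in\Pi_u}\beta_p\Big(\sum_{e\in p\cap\mathcal L}s_{p,e}+s_{p,v(p)}\,h(x_{v(p)})\Big).
$$

Now sum over $u$. By the Cauchy–Schwarz inequality, every arc satisfies

$$
\sum_{p\ni e}\beta_ps_{p,e}=r_e\sum_{p\ni e}\frac{\beta_p^2}{\alpha_{p,e}}\ge r_ex_e^2 .
$$

Hence $\sum_u\bar\Delta_u\ge\mathcal E(x)\ge UR$. ∎

*Proof of Lemma 2.* Problem (4) is convex with linear constraints. By (9), every subgradient of $g$ at $x_v>0$ has the form $2x_vw_v$ with $h(x_v)-\frac12\le w_v\le h(x_v)$.

The optimality conditions therefore give a potential $\phi$ on the nodes, with $\phi(\partial)=0$, that drops by $s_e$ along each used link and by $s_vw_v$ along each used processor. All these drops are positive, so the support is acyclic. Equation (5) follows with $V_u=\phi(o_u)$. Finally, flow conservation gives

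$$
\sum_uV_u=\sum_{e\in\mathcal L}x_es_e+\sum_{v\in\mathcal P}x_vs_vw_v\le\mathcal E(x)=UR.\qquad∎
$$

## Appendix B: Proof of Lemma 3

Attach one dummy arc before $o$ and another after $\partial$. The *$k$-skeleton* of a route is the ordered list of its arcs among $e_1,\dots,e_k$ and the two dummies. A *step* is a pair of consecutive entries in this list.

Start from any random route $\pi_0$ with marginals $y$, which exists by ordinary path decomposition. Suppose that $\pi_{k-1}$ has marginals $y$ and satisfies the required bound for every index below $k$. Let $\Sigma$ be its $k$-skeleton.

All steps respect one topological order, so there are at most $d=\binom{k+2}2$ possible steps. Encode each skeleton by the indicator vector of its steps. These vectors lie in an affine hyperplane of $\mathbb R^d$, because exactly one step leaves the first dummy. By Carathéodory's theorem, there is a random skeleton $\Sigma'$ with two properties:

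- it takes at most $d$ values, all of which are values of $\Sigma$;
- it contains each step with the same probability as $\Sigma$.

To construct $\pi_k$, first sample $\Sigma'$. For each of its steps $(e',e'')$, insert an independent segment. This segment has the law of the portion of $\pi_{k-1}$ strictly between $e'$ and $e''$, conditioned on $(e',e'')$ being a step of $\Sigma$. The result is a directed walk in an acyclic graph, and hence a route. The inserted segments avoid $e_1,\dots,e_k$, so its $k$-skeleton is $\Sigma'$.

We check the marginals. An arc among $e_1,\dots,e_k$ is used with the total probability of the steps leaving it, which is unchanged. Any other arc $e$ is used with probability

$$
\sum_{(e',e'')}\mathrm P\big((e',e'')\text{ is a step}\big)\,
\mathrm P\big(e\text{ lies between }e'\text{ and }e''\mid(e',e'')\text{ is a step}\big),
$$

which is also unchanged.

For $i<k$, the $i$-skeleton is a function of the $k$-skeleton, so it acquires no new values. Thus $\pi_k$ satisfies the bound for all indices up to $k$, and $\pi=\pi_m$ proves the lemma. ∎

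## Appendix C: Proof of Lemma 4

If $S=0$, then $Z_u=0$. Otherwise put $n_{-1}=0$ and $n_j=2^{2^j}$ for $j\ge0$. Let the block $B_j$ consist of the links with ranks in $(n_{j-1},n_j]$, and let $m_j$ be the largest $s_e$ in it. Empty blocks are omitted.

By Lemma 3, the routes of UE $u$ have at most $\binom{n_j+2}2$ distinct intersections with the first $n_j$ links. A run $I$ selects consecutive entries from one such intersection. Hence $I\cap B_j$ takes at most $(n_j+2)^4\le\exp(6\cdot2^j)$ values.

Fix $0<\varepsilon\le1/2$ and define

$$
M_j=\max_I\sum_{e\in I\cap B_j}s_e(\sigma_e-1-\varepsilon)\ \ge0 .
$$

For $0\le t\le\varepsilon$,

$$
\ln\mathbb Ee^{t(\sigma_e-1-\varepsilon)}=-\ln(1-t)-t-\varepsilon t\le t^2-\varepsilon t\le0 .
$$

A Chernoff bound with parameter $\varepsilon/m_j$, followed by a union bound, gives

$$
\mathrm P(M_j>z)\le\exp(6\cdot2^j-\varepsilon z/m_j).
$$

It follows that $\|M_j\|_2\le8\cdot2^jm_j/\varepsilon$.

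We have $m_0,m_1\le S$. For $j\ge2$, every rank $k$ in $B_{j-1}$ satisfies $s_{(k)}\ge m_j$. The reciprocals of these ranks sum to at least $\frac12\ln(n_{j-1}/n_{j-2})\ge2^j/12$. Therefore $\sum_j2^jm_j\le15S$.

By (5), every run satisfies $\sum_{e\in I}s_e\le V_u$. Thus $0\le Z_u\le\varepsilon V_u+\sum_jM_j$, and

$$
\|Z_u\|_2\le\varepsilon V_u+120S/\varepsilon .
$$

Choosing $\varepsilon=\min\{1/2,\sqrt{S/V_u}\}$ completes the proof. ∎

## Appendix D: Proof of Theorem 1

The lower bound is Lemma 1. For the upper bound, fix a UE and omit the index $u$. Set $s_{(1)}=0$ if no link is used. By Lemma 4, we can choose $C_0$ so that

$$
\tau\ge2\|Z+s_{(1)}\|_2,\qquad\tau\ge4P. \tag{10}
$$

Since $s_v\le P$, every queue is stable at rate $\xi=1/(4\tau)$.

*Step 1: a pathwise bound.* Let task $0$ be the first task generated after time $0$, at time $X$. For $k\ge1$, let task $k$ be the $k$-th task before time $0$, generated at time $-A_k$. Put $A_0=0$. The increments of $(A_k)$, and $X$, are independent exponentials of mean $4\tau$. Every task $k\ge0$ is generated no later than $X-A_k$.

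In an FCFS queue, a departure time equals the service time plus the later of the arrival time and the previous departure time. Iterating this recursion along a route $p$ shows that its part of task $0$ finishes by

$$
\sup_{k\ge0}\ \max_{I_k,\dots,I_0}\Big(X-A_k+\sum_{i=0}^k\sum_{e\in I_i}s_e\sigma_{i,e}\Big).
$$

Here $I_k,\dots,I_0$ are consecutive subpaths covering $p$, and the last arc of $I_i$ is the first arc of $I_{i-1}$.

Let $v$ be the processor of $p$. There are $k$ overlaps, so (5) gives

$$
\sum_{i=0}^k\sum_{e\in I_i\cap\mathcal L}s_e\le V-s_vw_v+ks_{(1)} .
$$

Let $Y_i$ be the value of $Z+s_{(1)}$ computed from the factors of task $i$. These variables are independent and identically distributed. The links contribute at most $V-s_vw_v+\sum_{i=0}^kY_i$.

The tasks whose subpaths contain $v$ are $0,\dots,j$ for some $j\le k$. Define

$$
W_v=\sup_{j\ge0}\Big(s_v\sum_{i=0}^j\sigma_{i,v}-j\tau\Big).
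$$

The processor then contributes at most $W_v+k\tau$. Taking the maximum over routes yields

$$
D\le X+V+\sup_{k\ge0}(2k\tau-A_k)+\sup_{k\ge0}\Big(\sum_{i=0}^kY_i-k\tau\Big)+\max_v(W_v-s_vw_v). \tag{11}
$$

*Step 2: the random walks.* Kingman's inequality [16] states that independent, identically distributed variables $\zeta_i$ with negative mean and finite variance satisfy

$$
\mathbb E\sup_{k\ge0}\sum_{i=1}^k\zeta_i\le\frac{\operatorname{Var}\zeta_1}{2|\mathbb E\zeta_1|}.
$$

The first supremum in (11) therefore has mean at most $4\tau$. By (10), the second has mean at most $\tau/2+\tau/4$.

*Step 3: the processors.* Put $\varepsilon=1/(2+w_v)$ and $\lambda=(1-\varepsilon)/s_v\ge1/(2s_v)$. Then $\mathbb Ee^{\lambda s_v\sigma_{i,v}}=1/\varepsilon$. The inequality $\tau\ge4P$ gives $e^{-\lambda\tau}\le\varepsilon^2\le\varepsilon/2$. Also, (3) and Lemma 2 give $e^{-w_v}\le x_v$. Hence, for $z\ge0$,

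$$
\begin{aligned}
\mathrm P(W_v>s_vw_v+z)
&\le\sum_{j\ge0}\varepsilon^{-(j+1)}e^{-\lambda(j\tau+s_vw_v+z)}\\
&\le2e\,(2+w_v)\,x_v\,e^{-z/(2s_v)} .
\end{aligned}
$$

By (6), $(2+w_v)e^{-P/s_v}\le1/U$ and $s_v\le P$. Since $\sum_vx_v=U$, a union bound gives, for $t\ge0$,

$$
\mathrm P\Big(\max_v(W_v-s_vw_v)>2P+t\Big)\le2e\cdot e^{-t/(2P)} .
$$

The last term of (11) thus has mean at most $(2+4e)P\le13\tau/4$.

Together with $\mathbb EX=4\tau$ and (2), these estimates give $\bar\Delta_u\le V_u+12\tau_u$. Averaging over $u$, and using $\sum_uV_u\le UR$ and the concavity of the square root, proves (7). ∎

## Appendix E: Proof of Theorem 2

For any finitely supported flow $x$ and any function $f$ on the nodes, flow conservation gives

$$
\sum_uf(o_u)=\sum_{e\in\mathcal L}x_e\big(f(e^-)-f(e^+)\big)+\sum_{v\in\mathcal P}x_vf(v), \tag{12}
$$

where $e^-$ and $e^+$ are the tail and head of $e$. At most one direction of each edge contributes positively.

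*Lower bound.* Let $W$ be a finite set containing $o$, and let $R_W$ be the effective resistance from $o$ to its complement. Take $f$ to be the voltage equal to $1$ at $o$ and $0$ outside $W$. It lies in $[0,1]$ and has Dirichlet energy $1/R_W$. Since $g(x)\ge x^2$, the Cauchy–Schwarz inequality applied to (12) gives

$$
1\le\mathcal E(x)\Big(\frac1{R_W}+\frac{|W|}H\Big).
$$

Completion times are nondecreasing in $H$, so $\lim_{H\to\infty}\Delta^*$ exists. By Lemma 1 it is at least $R_W$. Letting $W$ exhaust the graph gives the first claim.

*Upper bound.* Suppose $R_\infty<\infty$. The unit current from $o$ to infinity is acyclic and has energy $R_\infty$. Starting at $o$, follow outgoing edges with probabilities proportional to their currents. This produces an infinite simple path that uses each directed edge with probability at most its current [13, Sec. 3.1].

Stop the path after an independent number of steps, uniform on $\{1,\dots,k\}$, and use the processor there. The resulting flow is finitely supported by local finiteness, and its link energy is at most $R_\infty$. Because the path is simple, $x_v\le1/k$ for all $v$. The processor energy is therefore at most $Hh(1/k)/k$, which tends to zero as $k\to\infty$.

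Apply Corollary 1(a) to the supports of these flows. Since $t\ln(2+K/t)$ is continuous and increasing, the second claim follows. Finally, $R_\infty<\infty$ is equivalent to transience [13, Ch. 2], [14]. ∎

## Appendix F: Proof of Theorem 3

Implied constants may depend on all the fixed parameters. We use Campbell's formula, and the fact that the number and diameters of the cells meeting a fixed square have all moments (see [18] for background). For grids these quantities are bounded. For the PPP, a large cell requires a large empty disc, which is exponentially unlikely.

*Step 1: upper bound on $\mathbb ER$.* Write $y_j=\sqrt n\,z_j$. The Neumann Green function of the disc provides a vector field $F$ on $Q$, with zero normal component on the boundary, such that

$$
\operatorname{div}F=N\sum_j\delta_{y_j}-\frac Un,\qquad
F(z)=\sum_j\frac{N(z-y_j)}{2\pi|z-y_j|^2}+O(n^{-1/2}).
$$

Set $F=0$ outside $Q$. Send each whole task over its uplink, at total energy $UK$. Between neighbouring BSs, send the flux of $F$ through their common cell edge. By the divergence theorem, server $v$ receives load $UA_v/n$, where $A_v$ is the area of its cell inside $Q$.

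Split $F=F_0+F_1$, where $F_0$ is its restriction to the unit discs around the $y_j$. The flux of $F_0$ through any segment is bounded, and only $O(1)$ cell edges meet these discs on average. Its expected energy is thus $O(1)$.

Uniformly over unit vectors $\nu$, polar coordinates give

$$
\int(F_1\cdot\nu)^2\,\mathrm dz=\frac{cN^2}{8\pi}\ln n+O(1).
$$

The squared flux of $F_1$ through a cell edge $\Gamma$ with normal $\nu$ is at most $|\Gamma|\int_\Gamma(F_1\cdot\nu)^2$. By Campbell's formula and the triangle inequality in $L^2$, the expected link energy is at most

$$
(1+o(1))\,\frac{UNKb}{4\pi}\ln n. \tag{13}
$$

By (3), the processor energy is at most

$$
\frac{U\theta}n\sum_v\big(A_v^2(1+\ln n)+1\big). \tag{14}
$$

Steiner's formula shows that the expected number of cells meeting $Q$ is $n+O(\sqrt n)$. For grids, $\sum_vA_v^2\le n$, so (14) has mean at most $(1+o(1))U\theta\ln n$.

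For the PPP we first even out the loads. Tile the plane by squares of a fixed area $k$. Call a tile *good* if it lies in $Q$ and contains a BS. Move the load $Uk/n$ absorbed within each good tile equally onto the BSs in that tile. This can be done using links between the cells meeting the tile, since these cells form a connected graph. Each move changes the flow on a link by at most $Uk/n$. The correcting flow therefore has expected energy $O_k(1/n)$, and (13) remains valid.

Bound (14) also remains valid, with $A_v$ redefined as $n/U$ times the new load. Write $A_v=A_v'+A_v''$, where $A'_v$ comes from good tiles and $A_v''$ is the remainder. If $J$ is Poisson with mean $k$, then

$$
\mathbb E\sum_v(A_v')^2\le nk\,\mathbb E[J^{-1};J\ge1],
$$

and $k\,\mathbb E[J^{-1};J\ge1]\to1$ as $k\to\infty$.

The sum $\sum_v(A_v'')^2$ is at most the integral, over points $z\in Q$ outside good tiles, of the area of the cell containing $z$. A tile is empty with probability $e^{-k}$. By the Cauchy–Schwarz inequality, this sum has mean $O(ne^{-k/2})+O_k(\sqrt n)$. Letting $n\to\infty$ and then $k\to\infty$ gives, in all three layouts,

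$$
\limsup_{n\to\infty}\frac{\mathbb ER}{\ln n}\le\theta+\frac{NKb}{4\pi}. \tag{15}
$$

*Step 2: lower bound on $\mathbb ER$.* Let $x$ be the minimising flow, and let $n'$ be the number of processors, so that $\mathbb En'=n+O(\sqrt n)$. By convexity, the processor energy is at least $Hn'g(U/n')$. This expression is convex in $n'$. Jensen's inequality and (3) show that its mean is at least

$$
(1-o(1))\,U\theta\ln n. \tag{16}
$$

For the link energy, put $\rho=\sqrt n/\ln n$ and

$$
f(z)=\sum_j\Big(1-\frac{\ln^+|z-y_j|}{\ln\rho}\Big)^+ .
$$

Evaluate $f$ at each BS, and give each UE the value at its BS. The distance from $y_j$ to its BS has a law independent of $n$, so $\mathbb E\sum_uf(o_u)\to U$.

For large $n$, the radial terms of $f$ have disjoint supports. For every vector $d$,

$$
\int\big(f(z+d)-f(z)\big)^2\,\mathrm dz\le\int(d\cdot\nabla f)^2\,\mathrm dz=\frac{|d|^2}2\cdot\frac{2\pi c}{\ln\rho}.
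$$

By Campbell's formula, the squared differences of $f$ over neighbouring BSs have expected sum at most $2\pi ac/\ln\rho$.

Next, $\mathbb E\sum_vx_v^2\le U\,\mathbb ER/H=O(\ln n/n)$ by (15), while $\mathbb E\sum_vf(v)^2=O(\rho^2)$. By the Cauchy–Schwarz inequality, the last sum in (12) has mean $o(1)$. Applying the same inequality to the link sum in (12) gives

$$
K\,\mathbb E\sum_{e\in\mathcal L}x_e^2\ge(1-o(1))\frac{KU^2\ln\rho}{2\pi ac}=(1-o(1))\frac{UNK}{4\pi a}\ln n .
$$

Adding (16) and dividing by $U$ proves the lower bound for $\mathbb ER$.

*Step 3: passage from $R$ to $\Delta^*$.* Fix $k$ in Step 1. Each energy estimate there is dominated by a weighted sum, over unit squares, of quantities determined by the cells meeting that square. These quantities have uniformly bounded second moments, and the deterministic weights sum to $O(\ln n)$. Minkowski's inequality gives $\mathbb ER^2=O(\ln^2n)$.

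By (8), $S\le C_U\sqrt{KR}$ and $P\le C_UR$, and $P/R\to0$ as $H/R\to\infty$. Hence, for every $\varepsilon>0$, Theorem 1 gives a constant $C_{U,\varepsilon}$ such that

$$
R\le\Delta^*\le(1+\varepsilon)R+C_{U,\varepsilon}\big(K+R^2/H\big).
$$

Since $H=\theta n/U$, the last term has bounded mean, whereas $\mathbb ER\to\infty$. Thus $\mathbb E\Delta^*\sim\mathbb ER$.

Finally, square cells have two neighbouring pairs per unit area, with distance and edge length both equal to $1$. Hexagonal cells have three, with squared distance $2/\sqrt3$ and squared edge length $2/(3\sqrt3)$. These give the stated values of $a$ and $b$. ∎
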